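# Sharp Constants for Online Matching of Flexible Loads under I.I.D. Generation and Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how close an online algorithm can come to the oracle in the dynamic matching market of Muthirayan, Parvania and Khargonekar. In that market, loads with deadlines and a linearly decreasing willingness to pay are matched to renewable generation or to the grid. Generation and arrivals are independent i.i.d. sequences, and $\nu$ denotes their combined standard deviation divided by the smaller of their means. Two limits are proved for the long-run competitive ratio. (i) Suppose that mean generation is at least mean load, and that load types are drawn independently from a fixed distribution. Then the ratio $1-(8\sqrt2/81+o(1))\nu$ is achievable as $\nu\to0$, uniformly over the distributions of generation and arrivals. An example with identical loads shows that no online algorithm can guarantee a smaller constant. (ii) For arbitrary means and load types, the best ratio that can be guaranteed is $(e+o(1))/\nu^2$ as $\nu\to\infty$. The main tool for (i) is a sharp dynamic counterpart of Scarf's mean–variance bound.

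## I. Introduction

A distribution system with solar or wind generation can reduce its purchases from the upstream grid by asking flexible loads to wait. Waiting lowers the value of the service, and this loss is incurred even if the renewable energy never comes. An oracle that knows the future delays only the loads that will benefit. A market platform has to decide without that knowledge.

Muthirayan, Parvania and Khargonekar [1] proposed measuring the resulting loss as a function of the standard deviation $\sigma$ of generation and load. They gave algorithms with upper bounds on this *deviation from optimality*. This paper asks for the smallest deviation that any online algorithm can guarantee.

### A. Related Work

Let $\mu_n$ and $\mu_s$ be the mean load and mean generation. For $\mu_n<\mu_s$, the competitive ratio proved in [1] is $1-O(\sigma)$. The hidden constant comes from Hoeffding's inequality and diverges as the means approach each other. For $\mu_n\ge\mu_s$, the bound has a further term $O(\mu_n-\mu_s)$ and requires later loads to be more critical. No limit applying to all online algorithms is given there. The follow-up [2] learns matching policies and evaluates them numerically.

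The market can be viewed as a queue with admission control. Spencer, Sudan and Xu [3] separate online from clairvoyant control in heavy traffic, using excursions of the net input. Qu and Varma [4] find the order of the trade-off between reward and queue length. The closest regret result known to us is due to Bansak et al. [5, Sec. EC.7.2]. In a critically loaded matching model with Bernoulli service, they show that the optimal regret per step has the order of the square root of the waiting cost. These works treat particular service processes. Here the worst case is taken over all input distributions with a given variance, and the constant is determined.

Several ingredients are borrowed. Hard instances in which waiting is a fair bet, factors of the form $m\beta(1-\beta)^m$, and the limit $1/e$ appear in prophet inequalities with observation costs [6]–[8]. The exponential patience distribution comes from ski rental [9], and comparing runs with and without one vertex goes back to [10]. The expression $\sigma\sqrt{\beta(1-\beta)}$ is Scarf's bound for the one-period newsvendor [11]. We prove that it also bounds the average cost of a queue with an optimal threshold. We also use Kac's formula [12] and a case of Mattner's inequality [13].

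### B. Contribution and Paper Structure

We construct a family of markets in which no online algorithm gains from flexibility, although the oracle does. We then give algorithms that match the resulting limits in three scenarios.

1. For $\mu_n\le\mu_s$, i.i.d. load types from a fixed distribution, and small randomness, the best constant valid for all such markets is $8\sqrt2/81\approx0.1397$.
2. For $\mu_n>\mu_s$, there is a guarantee with no offset when the least critical loads are plentiful. As their criticality tends to zero, the worst-case loss is asymptotically $e$ times that for $\mu_n\le\mu_s$.
3. For large randomness, with arbitrary means and types, the optimal competitive ratio is asymptotic to $e/\nu^2$.

Section II gives the model, and Section III the results. Section IV evaluates them on examples, and Section V concludes. Proofs are in the appendices.

## II. Generation and Flexible Load Models

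### A. Supply Model

Time runs over $t=1,\dots,T$. The grid sells any amount of energy at unit price $c$. At time $t$, an amount $S_t$ of free renewable energy is available, and it is lost if unused. The $S_t$ are i.i.d. bounded nonnegative integers with mean $\mu_s>0$ and variance $\sigma_s^2$.

### B. Flexible Load Model

At time $t$, $n_t$ unit loads arrive. The $n_t$ are i.i.d. bounded nonnegative integers, independent of the supply, with mean $\mu_n>0$ and variance $\sigma_n^2$. Load $k$ has arrival time $a^k$, deadline $d^k$ and criticality $b^k\ge0$. It must be served by time $\min\{d^k,T\}$. Its utility when served at time $t$ is
$$\pi_t^k=c-b^k(t-a^k)>0,\qquad a^k\le t\le d^k .$$
The *type* $(d^k-a^k,b^k)$ is revealed on arrival. A load is *deferrable* if $d^k>a^k$. Unless stated otherwise, types are arbitrary, subject to $(n_t,S_t)$ being independent of everything observed before $t$. We write
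$$X_t=n_t-S_t,\quad \sigma^2=\sigma_n^2+\sigma_s^2,\quad \mu=\min\{\mu_n,\mu_s\},\quad \nu=\sigma/\mu .$$

## III. Online Matching Algorithms and Their Limits

The welfare $W[M]$ of an algorithm $M$ is total utility minus payments to the grid. An online algorithm observes the present and the past, knows the distributions, and may randomize. The oracle $M_o$ maximizes welfare in hindsight.

**Definition 1.** The competitive ratio and the regret per step of $M$ are
$$\mathrm{CR}[M]=\frac{\mathbb EW[M]}{\mathbb EW[M_o]},\qquad R[M]=\frac{\mathbb EW[M_o]-\mathbb EW[M]}{cT}.$$

Serving every load on arrival, with renewable energy used first, earns $cT\,\mathbb E\min\{n_1,S_1\}$. With $\Delta=\mu_n-\mu_s$,
$$\mu-\mathbb E\min\{n_1,S_1\}=\frac{\mathbb E|X_1|-|\Delta|}{2}\le\frac{\sqrt{\sigma^2+\Delta^2}-|\Delta|}{2}.\tag{1}$$
Hence $\mu-\sigma/2\le \mathbb EW[M_o]/(cT)\le\mu$. For $\nu<2$ it follows that
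$$\frac{R[M]}{\mu}\le1-\mathrm{CR}[M]\le\frac{R[M]}{\mu-\sigma/2}.\tag{2}$$

By (1), a fixed gap between the means makes the problem easier as $\sigma\to0$. We seek guarantees that are uniform in this gap.

For $\beta\in(0,1)$, set
$$q=1-\beta,\quad m=\lfloor1/\beta\rfloor,\quad \rho=m\beta q^m,\quad s=\begin{cases}\sqrt{\beta q},&\beta\le1/2,\\ 1/2,&\beta>1/2.\end{cases}$$
Let $\kappa=8\sqrt2/81$, which is the value of $\rho s$ at $\beta=1/3$.

### A. A Limit for Every Online Algorithm

Take positive integers $j,u,n$ with $j\beta<1$ and $u\le n$. In the market $\mathcal H(\beta,j,u,n)$, exactly $n$ loads of type $(j,\beta c)$ arrive at each step, and
$$S_t=\begin{cases}n+ju&\text{with probability }\beta,\\ n-u&\text{with probability }q.\end{cases}$$
Here $\Delta=(1-(j+1)\beta)u$ and $\sigma=(j+1)u\sqrt{\beta q}$.

**Theorem 1.** *In $\mathcal H(\beta,j,u,n)$ with $T\ge j$, every online algorithm $M$ satisfies $\mathbb EW[M]\le cT(n-qu)$, whereas*
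$$\mathbb EW[M_o]\ge cT(n-qu)+c(T-j)\,uj\beta q^{j+1}.$$
*In particular,*
$$R[M]\ge\Big(1-\frac jT\Big)\frac{j}{j+1}\,q^j\sqrt{\beta q}\;\sigma.\tag{3}$$

The proof is in Appendix A. For $\beta=1/3$ and $j=2$, the market is balanced and the long-run regret is at least $\kappa\sigma$. Letting $\beta$ decrease to $1/3$ approaches the same constant with $\mu_n<\mu_s$. Since $n$ is free, these examples exist at arbitrarily small $\nu$.

### B. Online Algorithm for the Case $\mu_n\le\mu_s$

The following algorithm caps the backlog and fills it with the least critical new loads. No load waits more than one step.

> **Matching Algorithm $M_K$.** Set $U_0=0$. At each time $t$:
> 1. Put $U_t=\min\{K,(U_{t-1}+X_t)^+\}$.
> 2. If $t<T$, defer the $U_t$ least critical deferrable loads that have just arrived, or all of them if there are fewer.
> 3. Serve every other active load, using renewable energy before the grid.

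Let $\beta_{t,1}\le\beta_{t,2}\le\cdots$ list the values $b^k/c$ of the deferrable loads arriving at $t$, followed by ones. Define
$$\epsilon_K=\frac KT+\max_{t\le T}\ \mathbb E\sum_{i=1}^K(\beta_{t,i}-\beta)^+ .$$
The second term vanishes if at least $K$ deferrable loads of criticality at most $\beta c$ arrive at every step. In that case we call these loads *plentiful*.

**Theorem 2.** *Let $\mu_n\le\mu_s$ and $\beta\in(0,1)$. There is an integer $0\le K\le(s\sigma+\mu_s-\mu_n)/\beta$, depending only on $\beta$ and the distribution of $X_1$, such that*
$$\mathbb EW[M_K]\ge cT(\mu-s\sigma-\epsilon_K).\tag{4}$$
*If every deferrable load has $b^k\ge\beta c$, then also*
$$R[M_K]\le\min\{\rho s,\kappa\}\,\sigma+\epsilon_K.\tag{5}$$

The proof is in Appendices B and C. When $1/\beta=m$ is an integer, Theorem 1 with $j=m-1$ and $n\ge ju$ shows that neither (4) nor (5) can be improved as $T\to\infty$. Thus, if the least criticality is $c/m$ and such loads are plentiful, the worst-case long-run regret of the best online algorithm is exactly
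$$\frac{\sqrt{m-1}}{m}\Big(1-\frac1m\Big)^m\sigma .$$

For a fixed population of heterogeneous loads, $\epsilon_K$ becomes negligible without any further assumption.

**Definition 2.** Let types be drawn from a distribution $F$, independently of each other and of arrivals and supply. The *optimal deviation* $D_F(\nu)$ is the supremum of
$$\inf_{M\text{ online}}\ \limsup_{T\to\infty}\,(1-\mathrm{CR}[M])$$
over all distributions of $n_t$ and $S_t$ with $\mu_n\le\mu_s$ and $\sigma/\mu\le\nu$.

**Corollary 1.** *For every $F$,*
$$\limsup_{\nu\to0}\frac{D_F(\nu)}{\nu}\le\frac{8\sqrt2}{81}.$$
*If $F$ is concentrated on the type $(2,c/3)$, the limit exists and equals $8\sqrt2/81$.*

The proof is in Appendix D. Among guarantees uniform in the means, the linear rate of [1] is therefore optimal, and $\kappa$ is its best constant.

### C. Online Algorithm for the Case $\mu_n>\mu_s$

The same algorithm applies under a generation deficit.

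**Theorem 3.** *Let $\mu_n>\mu_s$ and $\beta\in(0,1)$. There is an integer $0\le K\le s\sigma/\beta$ for which (4) holds. If every deferrable load has $b^k\ge\beta c$, then*
$$R[M_K]\le(1-\beta)s\sigma+\epsilon_K .$$
*For each $\beta\le1/4$, there is a market with $\mu_n>\mu_s$, $\sigma>0$, common criticality $\beta c$ and $\epsilon_K=K/T$ in which every online algorithm has*
$$\liminf_{T\to\infty}R[M]\ge(1-\sqrt\beta)^2s\sigma .$$

The proof is in Appendix B. The guarantee has no term proportional to $\mu_n-\mu_s$.

Suppose that the least critical loads are plentiful and that $\beta\to0$. By Theorem 3, the worst-case long-run regret is asymptotic to $\sigma\sqrt\beta$ when $\mu_n>\mu_s$. By (5), and by (3) with $j=\lceil1/\beta\rceil-1$, it is asymptotic to $\sigma\sqrt\beta/e$ when $\mu_n\le\mu_s$.

### D. Online Algorithm for Large Randomness

A bound of the form $1-O(\sigma)$ gives no information when $\sigma$ is large. In that regime we let a small random sample of the loads wait, so that waiting loads rarely compete for supply. Put
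$$L=4+\nu^2,\qquad\gamma=\frac1{1+\sqrt L},\qquad\theta=\frac{1+\sqrt L}{1+2\sqrt L+L/e}.$$

> **Matching Algorithm $M_R$.** If $\mu_n>3\mu_s$, serve all loads on arrival. Otherwise do so with probability $1-\theta$, and with probability $\theta$ use the following *sampling rule* throughout.
> 1. Admit each new load independently with probability $\gamma(1-1/e)$. Send the others to the grid at once.
> 2. Give each admitted load an independent patience $z^k\in[0,1]$ with density $e^z/(e-1)$.
> 3. Offer the renewable units one at a time, each to the waiting load of smallest index.
> 4. Send a waiting load to the grid if $t=\min\{d^k,T\}$ or $b^k(t+1-a^k)>cz^k$.

**Theorem 4.** *For all means, load types and horizons,*
$$\mathrm{CR}[M_R]\ge\frac1{L/e+2\sqrt L+1}.$$
*For every integer $m\ge2$, there is a balanced market with $\nu^2=m-1$ in which every online algorithm has*
$$\limsup_{T\to\infty}\mathrm{CR}[M]\le\frac1{1+m(1-1/m)^{m+1}} .$$
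*Hence the best ratio that can be guaranteed over all markets with $\sigma/\mu\le\nu$ is $(e+o(1))/\nu^2$ as $\nu\to\infty$.*

The proof is in Appendix E. The only distributional information that $M_R$ uses is $\mu_n$, $\mu_s$ and $\sigma$.

## IV. Case Study

Table I evaluates the formulas above on four markets $\mathcal H(\beta,j,u,100)$ as $T\to\infty$. Welfare is per step, in units of $c$, and entries are rounded. The last two columns bound $R/\sigma$ for the best online algorithm.

**Table I. Welfare and regret in the hard markets**

| $\beta$ | $j$ | $u$ | $\mu_s$ | $\sigma$ | Best online | Oracle, at least | Lower bound | Upper bound |
|---|---|---|---|---|---|---|---|---|
| 1/3 | 2 | 10 | 100 | 14.14 | 93.33 | 95.31 | 0.1397 | 0.1397 |
| 1/100 | 99 | 1 | 100 | 9.95 | 99.01 | 99.37 | 0.0364 | 0.0364 |
| 1/100 | 9 | 10 | 91 | 9.95 | 90.10 | 90.91 | 0.0818 | 0.0985 |
| 1/6 | 2 | 10 | 95 | 11.18 | 91.67 | 93.60 | 0.1725 | 0.3106 |

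The bounds coincide in the two balanced markets. The second and third markets have the same criticality and variance, yet the deficit more than doubles the regret. The fourth shows that the constant $\kappa$ does not extend to $\mu_n>\mu_s$.

## V. Conclusion

For i.i.d. generation and arrivals, we found the optimal guarantee at both ends of the range of randomness. It is $1-(8\sqrt2/81+o(1))\nu$ for small $\nu$, with $\mu_n\le\mu_s$ and the worst fixed type distribution. It is $(e+o(1))/\nu^2$ for large $\nu$, with any means and types.

Two constants remain undetermined. One is the constant for $\mu_n>\mu_s$ at a fixed criticality. The other is the small-$\nu$ constant when the type distribution may change with $\nu$, which (1) and (3) place between $\kappa$ and $1/2$.

## Appendix A: Proof of Theorem 1

Throughout the appendices, $Q_t$ is the number of loads left waiting after step $t$, so $Q_0=Q_T=0$.

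*Step (i): online algorithms.* The renewable energy used at time $t$ is at most
$$\min\{n,S_t\}+Q_{t-1}\mathbb I\{S_t>n\}.$$
For an online algorithm, $Q_{t-1}$ is independent of $S_t$. The expectation is therefore $n-qu+\beta\mathbb EQ_{t-1}$. Carrying these loads to time $t$ loses utility $c\beta Q_{t-1}$, which cancels the value of the last term. Summing over $t$ gives the first claim.

*Step (ii): the oracle.* Start from service on arrival, which earns $cT(n-qu)$ in expectation. Suppose that supply is low at a time $t\le T-j$ and is next high at $t+i$, where $i\le j$. Then defer the $u$ excess loads to $t+i$. Each high step receives loads from at most $j$ earlier steps and has $ju$ spare units, so this is feasible. The expected gain for each $t\le T-j$ is
$$cuq\sum_{i=1}^j\beta q^{i-1}(1-i\beta)=cuq\cdot j\beta q^j,$$
because the summand equals $i\beta q^i-(i-1)\beta q^{i-1}$. Substituting the value of $\sigma$ gives (3). ∎

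## Appendix B: Proof of Theorems 2 and 3

Define the cost $J[M]=\sum_tn_t-W[M]/c$. It is the number of grid purchases plus the utility lost by waiting, in units of $c$. Let $X$ be an independent copy of $X_1$.

*Step (i): choice of $K$.* Consider the dynamic programming equations for the marginal cost of a load:
$$v(i)=0\quad(i\le0),\qquad v(i)=\min\{1,\ \beta+\mathbb Ev(i+X)\}\quad(i\ge1).$$
Monotone iteration from zero gives a nondecreasing solution $v:\mathbb Z\to[0,1]$. Its limit satisfies $v(\infty)=\min\{1,\beta+v(\infty)\}$, so $v(\infty)=1$. The equation then forces $v(i)=1$ for all large $i$. Let $K\ge0$ be the largest integer with $v(K)<1$.

For real $y$, put
$$V(y)=\sum_{i=0}^K\big(v(i+1)-v(i)\big)(y-i)^+,\qquad h(y)=\mathbb EV(y+X)-V(y),$$
and let $g=h(0)\ge0$. The coefficients in $V$ are nonnegative and sum to one. On $(i-1,i)$, the slope of $V$ is $v(i)$ and that of $h$ is $\mathbb Ev(i+X)-v(i)$. Consequently
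$$h(y)\ge g-\beta y\ \text{ for }y\ge0,\quad\text{with equality on }[0,K].\tag{6}$$
Convexity gives $V(K+X)\ge V(K)+X$, so $g-\beta K=h(K)\ge\Delta$. Thus $K\le(g-\Delta)/\beta$.

*Step (ii): a dynamic Scarf bound.* Let $X'$ be a bounded real random variable, defined jointly with $X$, with mean zero and standard deviation $\sigma'$. We claim that
$$g':=g-\mathbb E(X-X')^+\le s\sigma'.\tag{7}$$

Let $\tilde h(y)=\mathbb EV(y+X')-V(y)$. The function $\mathbb E(y+X')^+-y^+$ is nonnegative and has integral $\sigma'^2/2$ over $\mathbb R$. Since $\tilde h$ is a convex combination of its translates, $\tilde h$ has the same two properties. Also $\tilde h\ge h-\mathbb E(X-X')^+$, because the slopes of $V$ lie in $[0,1]$.

Put $\omega=v(1)-\mathbb Ev(1+X)$. If $K\ge1$, then $\omega=\beta$. If $K=0$, then $v(i)=\mathbb I\{i\ge1\}$ and $\omega=\mathbb P\{X<0\}\le\beta$. In both cases the slope of $h$ is at least $-\omega$ for $y>0$. For $y<0$ it is at most $\mathbb Ev(1+X)\le1-\omega$. Hence
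$$\tilde h(y)\ge\big(g'-\omega y^+-(1-\omega)y^-\big)^+ .$$
If $g'>0$, integrability forces $\omega>0$, and comparing areas gives
$$\frac{\sigma'^2}{2}\ge\frac{g'^2}{2\omega}+\frac{g'^2}{2(1-\omega)} .$$
So $g'\le\sigma'\sqrt{\omega(1-\omega)}\le s\sigma'$, which proves (7).

Taking $X'=X-\Delta$ yields
$$g\le\Delta^++s\sigma.\tag{8}$$
This also gives the stated bounds on $K$.

*Step (iii): cost of $M_K$.* Let $O_t=(U_{t-1}+X_t-K)^+$. Then $V(U_{t-1}+X_t)=V(U_t)+O_t$, and the equality in (6) gives
$$\mathbb E\big[O_t+\beta U_{t-1}+V(U_t)-V(U_{t-1})\big]=g .$$
Summing, $\mathbb E\sum_{t=1}^T(O_t+\beta U_{t-1})\le Tg$.

The algorithm keeps $Q_t\le U_t$. Its grid purchase at time $t$ is
$$(Q_{t-1}+X_t-Q_t)^+\le O_t+U_t-Q_t .$$
For $t<T$, the waiting cost of the deferred loads plus $U_t-Q_t$ equals
$$\sum_{i\le U_t}\beta_{t,i}\le\beta U_t+\sum_{i\le K}(\beta_{t,i}-\beta)^+ .$$
Finally, $U_T-Q_T\le K$. Therefore
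$$\mathbb EJ[M_K]\le T(g+\epsilon_K).\tag{9}$$
Together with (8), this proves (4) for all means.

*Step (iv): cost of the oracle.* From now on, every deferrable load has $b^k\ge\beta c$. Continue the sequence $X_t$ beyond $T$, and set
$$Z_i=X_1+\dots+X_i,\qquad H_i=\max_{0\le l\le i}Z_l,\qquad\alpha_i=\mathbb EZ_i^+/i .$$
Kac's formula [12] states that $\mathbb EH_i=\alpha_1+\dots+\alpha_i$ for i.i.d. integrable increments. We claim that
$$\mathbb EJ[M_o]\ge TC,\qquad C:=\beta\,\mathbb EH_m+(1-m\beta)\alpha_{m+1}.\tag{10}$$

For any schedule, let $Y_t=Z_t-Q_t$. The grid purchase at time $t$ is at least $(Y_t-Y_{t-1})^+$. Thus
$$J\ge\sum_{\ell\in\mathbb Z}\sum_{t=1}^T\Big(\mathbb I\{Y_{t-1}<\ell\le Y_t\}+\beta\,\mathbb I\{Y_t<\ell\le Z_t\}\Big).$$
Say that an *excursion* at level $\ell$ starts at time $t\le T$ if $Z_{t-1}<\ell\le Z_t$. It lasts for the $\tau\le\infty$ consecutive times at which $Z\ge\ell$. Different excursions involve disjoint terms of the double sum.

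At the start of an excursion, $Y_{t-1}<\ell$. If $Y\ge\ell$ at some time up to $T$ during the excursion, its terms sum to at least $1$. Otherwise the excursion ends before $T$, since $Y_T=Z_T$, and its terms sum to $\beta\tau$. Each excursion therefore contributes at least
$$\min\{1,\beta\tau\}=\beta\sum_{i=1}^m\mathbb I\{\tau\ge i\}+(1-m\beta)\mathbb I\{\tau\ge m+1\}.$$
The number of excursions that start at a given time and have $\tau\ge i$ is distributed as $(\min_{1\le l\le i}Z_l)^+$. Reversing the order of $X_1,\dots,X_i$ turns this into $H_i-H_{i-1}$, whose mean is $\alpha_i$. This proves (10).

*Step (v): comparison.* The variable $H_{i+1}$ is distributed as $(H_i+X)^+$, and $V(y^+)=V(y)$. Since $V$ is 1-Lipschitz, (6) gives, for $i\ge0$,
$$\alpha_{i+1}\ge\mathbb EV(H_{i+1})-\mathbb EV(H_i)=\mathbb Eh(H_i)\ge g-\beta\,\mathbb EH_i.\tag{11}$$
In particular, $\alpha_1\ge g$ and $\alpha_2\ge g-\beta\alpha_1$. Also $\mathbb EH_{i+1}\ge g+q\,\mathbb EH_i$, so by induction
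$$\beta\,\mathbb EH_i\ge(1-q^i)g.\tag{12}$$
Using (11) and (12) with $i=m$,
$$C\ge m\beta\cdot\beta\,\mathbb EH_m+(1-m\beta)g\ge(1-\rho)g.\tag{13}$$
By (9) and (10), $R[M_K]\le g-C+\epsilon_K$.

If $\Delta\le0$, then (8) and (13) give $g-C\le\rho s\sigma$. Appendix C shows that also $g-C\le\kappa\sigma$, which completes Theorem 2.

If $\Delta>0$, then $\alpha_i\ge\Delta$ for all $i$, and $\alpha_1\ge g$. Hence $C\ge\beta g+q\Delta$, so $g-C\le q(g-\Delta)\le qs\sigma$.

For the last claim of Theorem 3, use $\mathcal H(\beta,j,u,n)$ with $j=\lfloor\beta^{-1/2}\rfloor$ and $n$ large. Then $(j+1)\beta\le3/4$, so $\Delta>0$. Both $j/(j+1)$ and $q^j$ are at least $1-\sqrt\beta$, and (3) applies. ∎

## Appendix C: The Constant $8\sqrt2/81$

We prove that $g-C\le\kappa\sigma$ when $\delta:=-\Delta\ge0$. A separate argument is needed because $\rho s$ slightly exceeds $\kappa$ for some $\beta$ with $1/\beta$ not an integer. The first inequality in the next lemma is a case of [13]. We prove both.

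**Lemma 1.** *For i.i.d. bounded real increments of mean zero,*
$$\alpha_3\ge\tfrac49\alpha_1,\qquad\alpha_4\ge\min\big\{\tfrac{27}{64}\alpha_1,\ \tfrac16(\alpha_1+2\alpha_2)\big\}.$$

*Proof.* Changing the sign of the increments preserves each $\alpha_i$. So assume $p=\mathbb P\{X_1<0\}\le1/2$, and put $\bar p=1-p$. Let $B_i$ count the negative terms among $X_1,\dots,X_i$. By symmetry among the terms, and since $\mathbb EX_1^+=\mathbb EX_1^-=\alpha_1$,
$$i\alpha_i\ge\mathbb E[Z_i;\,B_i\le l]=i\alpha_1\mathbb P\{B_{i-1}=l\}.$$
Thus $\alpha_3\ge\alpha_1\max\{\bar p^2,2p\bar p\}\ge\frac49\alpha_1$. If $p\le1/3$, then also $\alpha_4\ge\alpha_1\max\{\bar p^3,3p\bar p^2\}\ge\frac{27}{64}\alpha_1$.

Let $1/3\le p\le1/2$. Let $A,A'$ be independent, each distributed as $X_1+X_2$ given $X_1\ge0>X_2$. Then
$$p\bar p\,\mathbb EA=(p-\bar p)\alpha_1,\qquad p\bar p\,\mathbb EA^+=\alpha_2-\bar p\alpha_1 .$$
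We use the classical identity
$$\mathbb E|A+A'|-\mathbb E|A-A'|=2\int_0^\infty\big(\mathbb P\{A>y\}-\mathbb P\{A<-y\}\big)^2dy\ge0 .$$
With $|A+A'|+|A-A'|\ge2|A|$, it gives $\mathbb E|A+A'|\ge\mathbb E|A|$. Equivalently, $\mathbb E(A+A')^+\ge\mathbb EA^++\frac12\mathbb EA$. Keeping the events $B_4\le1$ and $B_4=2$, we obtain
$$4\alpha_4\ge12p\bar p^2\alpha_1+6p^2\bar p^2\big(\mathbb EA^++\tfrac12\mathbb EA\big)=3p\bar p(\alpha_1+2\alpha_2).$$
Since $p\bar p\ge2/9$, the lemma follows. ∎

*Step (i): $m\notin\{2,3\}$.* If $m=1$, then $\rho s\le1/8$. If $m\ge4$, then $\rho s=m\beta^{3/2}q^{m+1/2}$ increases in $\beta$ up to $3/(2m+4)\ge1/m$. So
$$\rho s\le(1-1/m)^m\sqrt{m-1}/m .$$
This is below $0.138$ for $m=4,5$, and at most $\sqrt5/(6e)<0.138$ for $m\ge6$. In all these cases $\rho s<\kappa$.

*Step (ii): reduction for $m\in\{2,3\}$.* We may assume $g>0$. Then $\alpha_1>0$ and $p=\mathbb P\{X<0\}>0$. Put
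$$\xi=\frac{\alpha_1}{\alpha_1+\delta},\qquad X'=X^+-\xi X^-,\qquad x=\frac{\delta}{pg}.$$
The variable $X'$ has mean zero and $X'\ge X$, so $g\le s\sigma'$ by (7). By Cauchy–Schwarz, $\mathbb E(X^-)^2\ge(\alpha_1+\delta)^2/p$. Therefore
$$\sigma^2-\sigma'^2=(1-\xi^2)\mathbb E(X^-)^2-\delta^2\ge2\alpha_1\delta/p\ge2g^2x,$$
and hence
$$g\le\frac{s\sigma}{\sqrt{1+2s^2x}}.\tag{14}$$

Transform each $X_i$ in the same way, and mark the resulting quantities with primes. Then $\alpha_1'=\alpha_1\ge g$ and $\alpha_2'\ge\alpha_2\ge g-\beta\alpha_1$. Define
$$(w,\lambda)=\big(\tfrac49,\tfrac{32}{81}\big)\ \text{ if }m=2,\qquad(w,\lambda)=\big(\tfrac{3-2\beta}6,\tfrac12\big)\ \text{ if }m=3 .$$
Lemma 1 gives $\alpha'_{m+1}\ge wg$. For $m=3$ this uses $w\le5/12<27/64$.

Both $Z_{m+1}^+$ and $(Z'_{m+1})^+$ vanish if all increments are negative. Also $X_i'=X_i$ when $X_i\ge0$. Thus
$$(Z'_{m+1})^+-Z_{m+1}^+\le\sum_{i\le m+1}(X_i'-X_i)\,\mathbb I\{X_l\ge0\text{ for some }l\le m+1,\ l\ne i\}.$$
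Taking expectations and using $\max_{0\le p\le1}p(1-p^m)\le\lambda$, we get
$$\alpha_{m+1}\ge wg-\delta(1-p^m)\ge(w-\lambda x)g .$$
Let $P=q^m-(1-m\beta)w$. By (10), (12) and (13),
$$g-C\le g\min\{\rho,\ P+(1-m\beta)\lambda x\}.\tag{15}$$

The two entries of the minimum agree at $x^*=(w-q^m)/\lambda$. It suffices to prove
$$\text{(a)}\ \ sP\le\kappa,\qquad\text{(b)}\ \ \Phi:=(s\rho/\kappa)^2\le1+2s^2x^*\ \text{ if }x^*\ge0 .$$
Indeed, if $x^*<0$, then $\rho\le P$ and (a) is enough. If $x^*\ge0$, then (a) and (b) show that $s$ times the minimum in (15) is at most $\kappa\sqrt{1+2s^2x}$ at $x=0$ and $x=x^*$. Concavity extends this to $[0,x^*]$, and monotonicity extends it to $x>x^*$. Then (14) gives $g-C\le\kappa\sigma$.

In the remaining steps, primes denote derivatives in $\beta$. For both values of $m$, the formulas give $P=8/27$ and $sP=\kappa$ at $\beta=1/3$.

*Step (iii): $m=2$, $\beta\in[1/3,1/2]$.* Here $P=\beta^2-\frac{10}9\beta+\frac59\in(0,\frac8{27}]$ and $P'\le-(1-2\beta)$. Hence
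$$(\ln sP)'=\frac{1-2\beta}{2\beta q}+\frac{P'}{P}\le\Big(\frac94-\frac{27}8\Big)(1-2\beta)\le0,$$
which proves (a).

Since $s^2\ge2/9$, (b) follows from $\Phi\le1+\frac98(\frac49-q^2)$. The two sides agree at $\beta=1/3$, and the right side has derivative $\frac94q$. We have $\Phi=4\beta^3q^5/\kappa^2$, so
$$\Phi'/q=4\kappa^{-2}\beta^2(3-8\beta)q^3 .$$
This equals $9/4$ at $\beta=1/3$, decreases until $\beta=3/8$, and is negative afterwards. So (b) holds.

*Step (iv): $m=3$, $\beta\in[1/4,1/3]$.* Here $P=\frac12-\frac76\beta+2\beta^2-\beta^3$ is decreasing, so $P\ge8/27$. Then
$$-(\ln P)'\le\tfrac{27}8\big(\tfrac76-4\beta+3\beta^2\big)\le\tfrac{13}4-8\beta\le\tfrac1{2\beta}-\tfrac1{2q}=(\ln s)' .$$
The middle inequality holds at both endpoints, and hence throughout by convexity. The last uses $\frac1{2\beta}\ge4-8\beta$ and $\frac1{2q}\le\frac34$. This proves (a).

Since $s^2\ge3/16$, (b) follows from $\Phi\le\Psi:=1+\frac34(w-q^3)$. The function $\Phi=9\beta^3q^7/\kappa^2$ is concave on the interval, because $\Phi''$ has the sign of $1-9\beta+15\beta^2$. At $\beta=2/7$ we have $\Phi<1.021$ and $\Phi'/\Phi=0.7$. The tangent there gives
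$$\Phi\le1.021\,(0.8+0.7\beta).$$
At the two endpoints this line is below $0.996$ and $1.056$, respectively. The function $\Psi$ is concave, with endpoint values $255/256>0.996$ and $77/72>1.056$. So $\Phi\le\Psi$. ∎

## Appendix D: Proof of Corollary 1

*Step (i): upper bound.* If no load is deferrable, service on arrival is optimal. If $\mu_s-\mu_n\ge2\sigma$, its regret is at most $\sigma/8$ by (1). Assume that neither case holds. Let $\beta_0<1$ be the essential infimum of $b^k/c$ over deferrable types.

If $\beta_0>0$, apply (5) with $\beta=\beta_0$. If $\beta_0=0$, apply (4) with $\beta=1/64$, for which $s<1/8$, and use $\mathbb EW[M_o]\le cT\mu$. In both cases
$$R[M_K]\le\kappa\sigma+\epsilon_K,\qquad K\le3\sigma/\beta\le3\nu\mu_n/\beta .$$
If $K=0$, then $\epsilon_K=0$. Otherwise $\mu_n\ge\beta/(3\nu)$, which tends to infinity as $\nu\to0$.

Fix $\eta>0$. Let $\phi>0$ be the probability that a load is deferrable and has $b^k/c\le\beta+\eta$. The number of such arrivals in one step has mean $\phi\mu_n$ and variance at most $\mu_n+\sigma^2$. By Chebyshev's inequality, it is at least $K$ with probability $1-o(1)$, uniformly over the markets considered. Hence
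$$\epsilon_K\le\frac{3\sigma}{\beta}\Big(\frac1T+\eta+o(1)\Big).$$
Apply (2), and let $T\to\infty$, then $\nu\to0$, then $\eta\to0$.

*Step (ii): lower bound.* In $\mathcal H(1/3,2,u,n)$ we have $\sigma/\mu=\sqrt2\,u/n$, and these values are dense in $(0,\sqrt2]$. By (2) and (3), the type $(2,c/3)$ gives $D_F(\nu)\ge\kappa\nu$ for all $\nu\le\sqrt2$. ∎

## Appendix E: Proof of Theorem 4

*Step (i): the sampling rule.* Fix an input with $N$ loads, and denote the sampling rule by $M_\gamma$. We show that
$$\mathbb EW[M_\gamma]\ge\gamma\Big(W[M_o]-\frac{cN}e-\frac{\gamma\,cN}{1-\gamma}\Big).\tag{16}$$

Let $\mathcal O$ be the set of loads that the oracle serves with renewable energy. For $k\in\mathcal O$, let $o(k)$ be its renewable unit and $cw^k$ the utility it loses by waiting. Loads served by the grid contribute at most zero, so
$$W[M_o]\le c\sum_{k\in\mathcal O}(1-w^k).$$

Under $M_\gamma$, a load that is not admitted contributes zero, and an admitted load contributes at least $-cz^k$. Every load therefore contributes, in expectation, at least
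$$-c\gamma\int_0^1ze^{z-1}dz=-c\gamma/e .$$
This holds conditionally on the random choices of all other loads.

For $k\in\mathcal O$, let $E_k$ be the event that $o(k)$ is unused in the run where $k$ is not admitted and all other random choices are unchanged. This event is independent of the choices made for $k$.

Suppose that $E_k$ occurs and that $k$ is admitted with $z^k\ge w^k$. Until $k$ receives a unit, all other loads are treated identically in the two runs. If $k$ has not been served when $o(k)$ is offered, it is then the only waiting load, and it receives $o(k)$. Either way it contributes at least $c(1-w^k)$. Given $E_k$, its expected contribution is therefore at least
$$c\gamma\Big[(1-w^k)\int_{w^k}^1e^{z-1}dz-\int_0^{w^k}ze^{z-1}dz\Big]=c\gamma\Big(1-w^k-\frac1e\Big).$$
Summing over loads,
$$\mathbb EW[M_\gamma]\ge\gamma\Big(W[M_o]-\frac{cN}e-c\sum_{k\in\mathcal O}\mathbb P\{E_k^c\}\Big).$$

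The unit $o(k)$ is used in the actual run whenever $E_k^c$ occurs and $k$ is not admitted. This has probability at least $(1-\gamma)\mathbb P\{E_k^c\}$. The units $o(k)$ are distinct, and at most $\gamma N$ units are used in expectation. So $\sum_k\mathbb P\{E_k^c\}\le\gamma N/(1-\gamma)$, which proves (16).

*Step (ii): service on arrival.* Write $n=n_1$, $S=S_1$ and $n_{sm}=\mathbb E\min\{n,S\}$. We have $\min\{n,S\}\ge nS/(n+S)$, with $0/0=0$. By Cauchy–Schwarz and independence,
$$n_{sm}\ge\frac{(\mu_n\mu_s)^2}{\mathbb E[nS(n+S)]}.$$
Expanding the denominator gives
$$\frac{\mu_n}{n_{sm}}\le1+\frac{\mu_n}{\mu_s}+\frac{\sigma_n^2}{\mu_n\mu_s}+\frac{\sigma_s^2}{\mu_s^2}\le1+\frac{\mu_n}{\mu_s}+\nu^2 .$$
If $\mu_n>3\mu_s$, service on arrival has $\mathrm{CR}\ge n_{sm}/\mu_s\ge3/L$, which exceeds the claimed bound. Otherwise it earns at least $cT\mu_n/L$ in expectation.

*Step (iii): the mixture.* In the latter case, average (16) over inputs and use $\gamma/(1-\gamma)=L^{-1/2}$. This gives
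$$\mathbb EW[M_R]\ge\theta\gamma\,\mathbb EW[M_o]+cT\mu_n\Big[\frac{1-\theta}L-\theta\gamma\Big(\frac1e+\frac1{\sqrt L}\Big)\Big].$$
The bracket is zero by the choice of $\theta$, and $\theta\gamma=1/(L/e+2\sqrt L+1)$.

*Step (iv): optimality.* The market $\mathcal H(1/m,m-1,1,1)$ is balanced and has $\nu^2=m-1$. By Theorem 1, online welfare per step is at most $c/m$. The oracle's long-run welfare per step is at least $c/m+c(1-1/m)^{m+1}$. This gives the stated ratio. For general $\nu\ge1$, take $m=\lfloor\nu^2\rfloor+1$. ∎
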